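# On the Near-Optimality of All Bethe Stationary Points of Spatially Coupled Attractive Models and Optimization without Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergent methods for minimizing the Bethe free energy stop at stationary points, which can be far from optimal even for attractive models. We show that spatial coupling removes this obstacle. Consider a region graph with $n$ regions and degrees at most $\Delta$, with positive log-supermodular potentials of interaction strength at most $J$. We link at most $k$ copies of each region into a new model. *Every* stationary point of the new model is within $\varepsilon$ per region of its global minimum, and yields pseudo-marginals within $\varepsilon n$ of the global Bethe minimum of the original model. The number $k$ depends only on $\Delta$, $J$ and $\varepsilon$, and is quasi-polynomial in $1/\varepsilon$ for fixed $\Delta$ and $J$. With probability at least $1-2^{-n}$, one random linking works for all such potentials and all label sets at once. Thus the convex relaxation method, run on the new model, approximates the global minimum. Belief propagation does so too, from any initial messages, without synchronization, and in a number of rounds independent of $n$.

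## 1 Introduction

The Bethe approximation replaces an intractable inference problem by the minimization of a nonconvex function of local pseudo-marginals. The stationary points of this function correspond to the fixed points of Belief Propagation (BP) (Yedidia, Freeman, & Weiss 2005). Since BP may oscillate, convergent alternatives have been developed, among them the Concave-Convex Procedure (Yuille 2002) and Unified Propagation and Scaling (Teh & Welling 2001). The convex relaxation method generalizes the latter. It repeatedly fixes enough pseudo-marginals to leave a forest, on which the free energy is convex. Su showed that its cluster points are stationary (Su 2010).

Stationarity says little about quality. A low-temperature ferromagnet in a weak field has a local minimum magnetized against the field, with an excess free energy proportional to the size of the graph. Global guarantees have been obtained in special cases. Koehler proved that suitably initialized BP finds the optimum of a ferromagnetic Ising model whose fields all have the same sign (Koehler 2019). For attractive binary pairwise models with arbitrary fields, the discretized free energy is submodular (Korč, Kolmogorov, & Lampert 2012; Weller & Jebara 2013), and a centralized graph-cut computation gives a fully polynomial approximation scheme (Weller & Jebara 2014). These algorithms avoid the poor stationary points. We ask whether such points can be eliminated, so that any method that converges to a stationary point acquires a global guarantee.

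We show that they can be, for attractive models with bounded degrees and bounded interactions, up to an error $\varepsilon$ per region. The variables may have any number of ordered labels, the factors may be of higher order, and the unary potentials are unrestricted. We arrange copies of the model in layers, connect nearby layers at random, and vary the potentials slowly from layer to layer. The resulting model is larger by a constant factor. All its stationary points nearly coincide, and their central layers are, on average, nearly optimal for the original model.

This construction is a form of spatial coupling, which originates in coding theory (Felström & Zigangirov 1999; Kudekar, Richardson, & Urbanke 2011) and has been studied for mean-field ferromagnets (Hassani, Macris, & Urbanke 2012). We borrow from that literature the idea of comparing a monotone profile with its shift (Donoho, Javanmard, & Montanari 2013; Yedla et al. 2012). Those analyses concern limiting recursions, such as density evolution, in which averaging makes the profile smooth. Structured links between copies of a given instance have also been proposed as an aid to local optimization (Leleu et al. 2026).

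Our statement concerns all stationary points of one finite graph, with potentials that may be chosen after the graph. Density evolution does not apply, and the messages may jump between layers. The main new step is to show that the jumps are confined to a subgraph that is almost a forest. The convexity that underlies the convex relaxation method then controls their effect on the free energy.

Section 2 collects the properties of the Bethe approximation that we need. Section 3 constructs the coupled graph and proves its combinatorial and convexity properties. Section 4 proves the main result, Theorem 4.4. Section 5 treats asynchronous computation, and Section 6 discusses limitations.

## 2 Bethe Approximation

Let $B(\mathcal O,\mathcal I,\mathcal E)$ be a Bethe region graph with $n=|\mathcal O|+|\mathcal I|$ regions. Each inner region $\beta\in\mathcal I$ is a single variable with a finite, totally ordered label set and a real log-potential $\theta_\beta$. Each outer region $\alpha\in\mathcal O$ has a real log-potential $f_\alpha$, a function of the adjacent variables $\beta\sim\alpha$. A family $q$ of distributions, one for each region, is *feasible* if $q_\beta$ is a marginal of $q_\alpha$ whenever $\beta\sim\alpha$. On feasible families, the Bethe free energy is

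$$F(q)=\sum_\alpha\langle q_\alpha,\log q_\alpha-f_\alpha\rangle+\sum_\beta\langle q_\beta,(1-\deg\beta)\log q_\beta-\theta_\beta\rangle .$$

A *stationary point* is a positive feasible $q$ at which the derivative of $F$ vanishes in all feasible directions.

We write BP messages $u_{\alpha\beta}$ in logarithmic form, normalized to vanish at the least label. Put $h_{\beta\alpha}=\theta_\beta+\sum_{\alpha'\sim\beta,\,\alpha'\ne\alpha}u_{\alpha'\beta}$. The BP map is

$$(T_\theta u)_{\alpha\beta}(x_\beta)=\log\sum_{x_{\alpha\setminus\beta}}\exp\Big(f_\alpha(x_\alpha)+\sum_{\beta'\sim\alpha,\,\beta'\ne\beta}h_{\beta'\alpha}(x_{\beta'})\Big)+\text{const}.$$

The *beliefs* of $u$ are $q_\alpha\propto\exp(f_\alpha+\sum_\beta h_{\beta\alpha})$ and $q_\beta\propto\exp(\theta_\beta+\sum_\alpha u_{\alpha\beta})$. The stationary points are exactly the beliefs of fixed points of $T_\theta$ (Yedidia, Freeman, & Weiss 2005).

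If $q$ is stationary and $q'$ is feasible, then

$$F(q')-F(q)=D(q'\|q):=\sum_\alpha \mathrm{KL}(q'_\alpha\|q_\alpha)+\sum_\beta(1-\deg\beta)\,\mathrm{KL}(q'_\beta\|q_\beta).\tag{1}$$

Indeed, the two sides differ by $\sum_\beta\langle q'_\beta-q_\beta,\ \sum_\alpha h_{\beta\alpha}+(1-\deg\beta)\log q_\beta-\theta_\beta\rangle$, and the second argument is a constant function. The same calculation applies on an infinite graph when $q'$ and $q$ differ in finitely many regions and $F(q')-F(q)$ is summed term by term.

Let $\bot$ and $\top$ denote assignments of all least and all greatest labels. Moving unary terms from $f_\alpha$ into $\theta$ and dropping constants changes $F$ only by a constant. We therefore normalize the input so that $f_\alpha(x_\beta,\bot)=0$ for all $\beta\sim\alpha$ and all $x_\beta$. Fix $\Delta\ge3$ and $J\ge1$, and put $b=\Delta J$.

**Assumption 2.1.** *Every region has degree at most $\Delta$. The model is attractive, that is, $f_\alpha(x\vee y)+f_\alpha(x\wedge y)\ge f_\alpha(x)+f_\alpha(y)$ for all $\alpha,x,y$. After normalization, the interaction strength $f_\alpha(\top)$ is at most $J$.*

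Write $g\preceq g'$ if $g'-g$ is nondecreasing in each coordinate, and put $\|g\|=\max g-\min g$. This seminorm is additive on nondecreasing functions. Define

$$\omega_{\alpha\beta}(x_\beta)=f_\alpha(x_\beta,\top)-f_\alpha(\bot,\top),\qquad \omega_\alpha=\sum_{\beta\sim\alpha}\omega_{\alpha\beta},\qquad \omega_\beta=\sum_{\alpha\sim\beta}\omega_{\alpha\beta},$$

where the first argument of $f_\alpha$ is the variable $\beta$. For labels $x\le x'$ of $\beta$ and any assignment $y$ of the other variables, supermodularity gives

$$0\le f_\alpha(x',y)-f_\alpha(x,y)\le\omega_{\alpha\beta}(x')-\omega_{\alpha\beta}(x).\tag{2}$$

Hence $0\preceq f_\alpha\preceq\omega_\alpha$. The functions $f_\alpha$ and $\omega_{\alpha\beta}$ take values in $[0,J]$, and $\omega_\alpha$ and $\omega_\beta$ take values in $[0,b]$.

The next proposition is standard. It shows that messages and beliefs are monotone in the potentials and in the incoming messages.

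**Proposition 2.2.** *Let $g\preceq g'$ be supermodular functions on a finite product of chains, and let $\pi\propto\exp g$ and $\pi'\propto\exp g'$. Then $\pi'$ stochastically dominates $\pi$, and $\log\pi_\beta\preceq\log\pi'_\beta$ for every coordinate $\beta$.*

*Proof.* Put $g_s=g+s(g'-g)$, and take expectations under the distribution proportional to $\exp g_s$. For nondecreasing $\chi$, the derivative of $\mathbb E_s\chi$ is $\mathrm{Cov}_s(\chi,g'-g)$. This is nonnegative by the FKG inequality (Fortuin, Kasteleyn, & Ginibre 1971), which proves the first claim. Up to a constant, the derivative of the log-marginal at $x$ is $\mathbb E_s[g'-g\mid x_\beta=x]$. This is nondecreasing in $x$ by the first claim, because $g_s(x,\cdot)\preceq g_s(x',\cdot)$ for $x\le x'$. □

Fixing all inner pseudo-marginals to $p=(p_\beta)$ leaves a separate convex problem in each outer region, as in (Welling & Teh 2001). The optimal value is

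$$\Phi(p)=\sum_\alpha\Gamma_\alpha(p)+\sum_\beta\varphi_\beta(p_\beta),$$

where

$$\varphi_\beta(p_\beta)=\langle p_\beta,\log p_\beta-\theta_\beta\rangle,\qquad \Gamma_\alpha(p)=\min_\pi\Big\{\mathrm{KL}\Big(\pi\,\Big\|\bigotimes_{\beta\sim\alpha}p_\beta\Big)-\langle f_\alpha,\pi\rangle\Big\},$$

and $\pi$ ranges over distributions with marginals $p_\beta$. Thus $\min\Phi=\min F$. Note that $\Gamma_\alpha=0$ if $f_\alpha=0$, and that changing $f_\alpha$ by at most $c$ pointwise changes $\Gamma_\alpha$ by at most $c$.

For distributions $\nu,\nu'$ on the labels of $\beta$, define

$$W_\beta(\nu,\nu')=\max_{-\omega_\beta\preceq g\preceq\omega_\beta}\langle g,\nu-\nu'\rangle=\sum_{x>\bot}\big(\omega_\beta(x)-\omega_\beta(x^-)\big)\,\big|\nu(\ge x)-\nu'(\ge x)\big|,\tag{3}$$

where $x^-$ is the label preceding $x$. The equality follows from summation by parts.

**Proposition 2.3.** *For an attractive model,*
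$$\sum_\alpha|\Gamma_\alpha(p)-\Gamma_\alpha(p')|\le\sum_\beta W_\beta(p_\beta,p'_\beta).$$
*Moreover, every global minimizer of $F$ is a stationary point.*

*Proof.* Let $\pi$ attain $\Gamma_\alpha(p)$. Apply independently to each coordinate the transition kernel of the quantile coupling from $p_\beta$ to $p'_\beta$. The result has marginals $p'_\beta$, and by data processing the KL term does not increase. By (2), the expectation of $f_\alpha$ changes by at most $\sum_\beta\mathbb E|\omega_{\alpha\beta}(x_\beta)-\omega_{\alpha\beta}(x'_\beta)|$. Each of these expectations is the sum in (3) with $\omega_{\alpha\beta}$ in place of $\omega_\beta$. Exchanging $p$ and $p'$ and summing over $\alpha$ proves the inequality.

Thus each $\Gamma_\alpha$ is Lipschitz. Since $z\log z$ has slope $-\infty$ at zero, a minimizer $p$ of $\Phi$ is positive. For the same reason each optimal $\pi$ is positive, as it can be moved toward $\bigotimes p_\beta$. A positive minimizer is stationary. □

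A $k$-*cover* of $B$ has $k$ copies of each region and a perfect matching between the copies of any two adjacent regions. Let $Z$ denote the true partition function. We use two published results, in which copies inherit their potentials.

- For finite label sets, $-\min F=\limsup_m\frac1m\log\overline Z_m$, where $\overline Z_m$ is the average of $Z$ over all $m$-covers (Vontobel 2013).
- For binary variables and nonnegative log-supermodular factors, every $k$-cover $\tilde B$ satisfies $Z(\tilde B)\le Z(B)^k$ (Ruozzi 2012, Theorem 4.1).

The second result extends to ordered labels. Encode a label by its threshold indicators, and extend all factors, including the unary ones, by zero outside the sublattice of valid codes.

**Proposition 2.4.** *If $\tilde B$ is a $k$-cover of an attractive model $B$, then $\min F_{\tilde B}=k\min F_B$.*

*Proof.* Put $P=-\min F$. The two cited results give $P\le\log Z$ for every attractive model. Copying pseudo-marginals gives $P(\tilde B)\ge kP(B)$. For the converse, let $C$ be an $m$-cover of $B$ with $Z(C)\le\overline Z_m$. The fiber product $\tilde C$ of $C$ and $\tilde B$ over $B$ is an $m$-cover of $\tilde B$ and a $k$-cover of $C$. Hence
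$$mP(\tilde B)\le P(\tilde C)\le\log Z(\tilde C)\le k\log\overline Z_m .$$
Divide by $m$ and let $m\to\infty$. □

## 3 Convex Relaxation on a Coupled Region Graph

The graph is built in two steps. The first produces an $N$-cover $B'(\mathcal O',\mathcal I',\mathcal E')$ of $B$ with girth greater than $2m$, for a parameter $m$ chosen below.

For $d,g\ge3$ there is a $d$-regular graph of girth at least $g$ on at most $4d^g$ vertices (Erdős & Sachs 1963). Taking a bipartite double cover, we obtain a $2\Delta$-regular bipartite graph of girth greater than $2m$, with $N$ vertices on each side and $2^m\le N\le4(2\Delta)^{2m+1}$. Split it into perfect matchings $\pi_1,\dots,\pi_{2\Delta}$. Properly color the edges of $B$ with $2\Delta$ colors, and join $(\alpha,i)$ to $(\beta,\pi_c(i))$ when $\alpha\beta$ has color $c$. A cycle of the resulting cover $B'$ maps to a closed nonbacktracking walk in the bipartite graph, so $B'$ has girth greater than $2m$. Put $n'=Nn$.

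In the second step, each edge of $B'$ receives an independent uniform *offset* $r_{\alpha\beta}\in\{0,\dots,w-1\}$. The infinite graph $H$ has a copy $(\gamma,t)$ of each region $\gamma$ of $B'$ in each *layer* $t\in\mathbb Z$. Its edges join $(\alpha,t)$ to $(\beta,t+r_{\alpha\beta})$. It covers $B'$ and is invariant under $t\mapsto t+1$.

**Definition.** A subgraph $X$ of $H$ is $K$-*thin* if it contains at most $K$ copies of each region of $B'$. An $\ell$-*thread* of $X$ is a path $\beta_0\alpha_1\beta_1\cdots\alpha_\ell\beta_\ell$ between inner regions whose $2\ell-1$ internal vertices have degree two in $X$. An $\ell$-*core* is a finite subgraph with no $\ell$-thread and no vertex of degree less than two.

Any finite subgraph can be *peeled* to an $\ell$-core, possibly empty, by repeatedly deleting a vertex of degree at most one or the internal vertices of an $\ell$-thread. Reductions of this kind are familiar from the study of graphs of large girth (Galluccio, Goddyn, & Hell 2001). The next proposition says that thin subgraphs of $H$ can be peeled almost completely.

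**Proposition 3.1.** *Let $K\ge1$ and $\ell\ge2$ be integers, and let $0<\xi<1$. Let $M=2^j$ be the least power of two with $M\ge72\ell K^2/\xi$, and put*
$$m=14\ell j+1,\qquad w=24MK^2\Delta^{8m+4}.$$
*With probability at least $1-2^{-n}$, every $K$-thin $\ell$-core of $H$ has at most $\xi n'$ vertices.*

*Proof.* Put $\ell'=7\ell$ and $y=\lceil Kn'/M\rceil$. Since $N\ge M$, we have $n\le y\le2Kn'/M$. Orient all edges from outer to inner regions. The *vector* of a walk in $B'$ is the element of $\mathbb R^{\mathcal E'}$ that counts its traversals of each edge with signs. The vector of a walk in $H$ is that of its projection.

*Step 1: the random event.* A *pattern* consists of at most $y$ nodes and exactly $2y$ links. The nodes form a multiset of vertices of $B'$ with multiplicities at most $K$. A link is a walk in $B'$ of length at most $4m+1$, together with a choice of node at each end. We require the vectors of the links to be linearly independent. The number of patterns is at most
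$$\binom{n'+y}{y}\binom{yK\Delta^{4m+2}}{2y}\le(6M)^y\,(2K^2\Delta^{8m+4})^y=(w/2)^y .$$

Call a pattern *balanced* if its nodes can be given heights so that the signed sum of offsets along each link is the difference of the heights of its ends. The real combinations of links with zero boundary at every node form a space of dimension at least $y$. By independence, so do their vectors. If the pattern is balanced, then $r$ is orthogonal to all these vectors, so some $y$ coordinates of $r$ are determined by the others. This has probability at most $w^{-y}$. Hence no pattern is balanced with probability at least $1-2^{-y}\ge1-2^{-n}$. Assume this from now on.

*Step 2: cores branch.* In an $\ell'$-core, a nonbacktracking walk cannot visit $2\ell'$ consecutive vertices of degree two. Otherwise these vertices and their two neighbors, which are distinct by the girth bound, would contain an $\ell'$-thread. Since $m=2\ell'j+1$, each directed edge begins at least $2^j=M$ nonbacktracking walks of length $m$ in the core. Their endpoints are distinct, again by the girth bound.

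Now let $X$ be a nonempty $K$-thin $\ell$-core with vertex set $V$. It is also an $\ell'$-core, and $|V|/M\le y$.

*Step 3: the cycle vectors span a small space.* Choose a maximal set of roots in $X$ at pairwise distances greater than $2m$. Their balls of radius $m$ are disjoint, so by Step 2 there are at most $y$ roots. For each $v\in V$, fix a path $P_v$ of length at most $2m$ from a root to $v$. Associate with each edge $vv'$ the walk that follows $P_v$, crosses the edge, and returns along $P_{v'}$.

The vectors of these walks span a space $\mathcal Z$ of dimension less than $2y$. Otherwise they would give a balanced pattern, with the layers of the roots as heights. The vector of any cycle of $X$ lies in $\mathcal Z$, because the paths $P_v$ cancel when we sum along the cycle.

Choose fewer than $2y$ edges of $B'$ such that an element of $\mathcal Z$ vanishing on them is zero. Delete their copies from $X$. This removes at most $2yK$ edges and leaves a graph $X_1$ in which every cycle has vector zero. So for each $e\in\mathcal E'$ there is a function $z_e:V\to\mathbb Z$ that increases by one along the copies of $e$ in $X_1$ and is constant along all other edges of $X_1$.

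*Step 4: splitting.* Start with the partition of $V$ into one part. Whenever a part can be split into two sets of size at least $M$ joined by at most $K$ edges of $X_1$, split it and delete those edges. There are at most $|V|/M\le y$ splits. Call the final graph $X_2$.

We claim that $X_2$ contains no nonempty $\ell'$-core. Suppose that $vv'$ is an edge of one, and that it is a copy of $e$. A nonbacktracking walk of length $m$ beginning with $vv'$ projects to a path of $B'$, so it meets no second copy of $e$. By Step 2, the part containing this edge has at least $M$ vertices with $z_e=z_e(v')$. Likewise it has at least $M$ vertices with $z_e=z_e(v)$. Splitting the part at a threshold between these two values cuts only copies of $e$, of which there are at most $K$. This contradicts the choice of $X_2$.

*Step 5: counting.* Define the excess of a graph as its number of edges minus its number of vertices. By Step 4, peeling with $\ell'$-threads empties $X_2$. Deleting a vertex of degree at most one does not lower the excess. Deleting the interior of a thread lowers it by one and removes $2\ell'-1\ge12\ell$ vertices. Therefore
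$$\operatorname{excess}(X)\le\frac{|V|}{12\ell}+3yK .$$

On the other hand, no component of $X$ is a cycle, since such a cycle would contain an $\ell$-thread. Suppress the vertices of degree two in $X$, and let $c$ be the number of edges of the resulting multigraph. Its degrees are at least three, so $\operatorname{excess}(X)\ge c/3$. Each of its edges carries at most $2\ell-1$ suppressed vertices, so $|V|\le2\ell c$. Thus $\operatorname{excess}(X)\ge|V|/(6\ell)$, and
$$|V|\le36\ell Ky\le72\ell K^2n'/M\le\xi n'. \qquad\square$$

We now fix the parameters. Given $0<\varepsilon<1$, put
$$\sigma=\frac{\varepsilon^4}{2\cdot10^6\,b^3},\qquad \xi=\frac{\sigma}{16\Delta b},\qquad K=\Big\lceil\frac{4\Delta b}{\xi}\Big\rceil .$$
Let $\ell\ge2$ be the least integer such that
$$\min\Big\{\frac{4b}{\ell-1},\ K\mathrm e^{2J}(1-\mathrm e^{-J})^{\ell-1}\Big\}\le\frac\sigma2 .\tag{4}$$
Take $m$ and $w$ from Proposition 3.1, and call the offsets *good* if its conclusion holds. This property does not involve the labels or the potentials. Finally, put
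$$R=\lceil32b/\sigma\rceil,\qquad L=wR^2,\qquad \eta=\varepsilon/(24b).$$

For $\lambda\in[-1,1]$, define the supermodular function
$$f_\alpha^\lambda=(1-|\lambda|)f_\alpha+2\lambda\,\omega_\alpha .$$
Pointwise, $|f^\lambda_\alpha|\le2b$ and $|f_\alpha^\lambda-f_\alpha^{\lambda'}|\le3b|\lambda-\lambda'|$. Let $\lambda_t$ be $t/L$ truncated to $[-1,1]$. Give $(\alpha,t)$ the log-potential $f_\alpha^{\lambda_t}$ and $(\beta,t)$ the log-potential $\theta_\beta$. An outer region with $|t|\ge L$ has only unary terms, and always sends the messages $\pm2\omega_{\alpha\beta}$.

**Definition.** The *coupled model* $\hat B$ consists of the outer regions of $H$ with $-L\le t<L$ and the inner regions with $-L\le t<L+w$. The constant messages from omitted outer regions are added to the unary potentials. We write $\hat{\mathcal I}$ for its inner regions, $\hat n$ for its number of regions, and $\hat F,\hat\Phi$ for its free energies. A *central slice* of inner pseudo-marginals $p$ on $\hat B$ is the family $(p_{(\beta,i,t)})_{\beta\in\mathcal I}$ for one sheet $i\le N$ and one layer $t$ with $|t|\le\eta L$. Let $\overline\Phi(p)$ be the average of $\Phi$ over all central slices.

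Each slice is a candidate solution of the original problem. The coupled model has at most $k=N(2L+w)$ copies of each region of $B$, and $\hat n\ge2Ln'$. The choices above give
$$\log k=O\big(\ell\,\log\Delta\,\log(b/\varepsilon)\big),\qquad \ell=O\Big(\min\big\{(b/\varepsilon)^4,\ \mathrm e^J(J+\log(b/\varepsilon))\big\}\Big).\tag{5}$$
For fixed $\Delta$ and $J$, this is $k=\exp O(\log^2(1/\varepsilon))$ as $\varepsilon\to0$.

A *condition set* is a set of inner regions whose removal leaves a forest. Procedure 1 runs the convex relaxation method, unchanged, on the coupled model.

**Procedure 1** Convex relaxation on the coupled model

```
input: a model on B satisfying Assumption 2.1, and an accuracy ε.
output: inner pseudo-marginals for B.
Draw the offsets and build the coupled model.
Choose condition sets for it with empty intersection.
Choose any positive feasible q.
repeat
  for each condition set in turn do
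    Minimize the coupled free energy with q fixed on that set.
    Replace q by the minimizer.
  end for
  Report the central slice of q with the smallest value of Φ.
end repeat
```

The next proposition extends convexity on forests to the comparison that we need on $H$.

**Proposition 3.2.** *Suppose that the offsets are good. Let $q,q'$ be positive feasible families on $H$ that differ in finitely many regions. Suppose that each $\log q_{\alpha,t}$ equals $sf_\alpha$ plus unary terms for some $s\in[0,1]$, and that*
$$\sum_t\|\log q'_{\beta,t}-\log q_{\beta,t}\|\le4b\qquad\text{for all }\beta\in\mathcal I'.$$
*Then $D(q'\|q)\ge-\sigma n'$.*

*Proof.* In this proof $\alpha$ and $\beta$ denote regions of $H$. Put $a_\beta=\|\log q'_\beta-\log q_\beta\|$ and $\kappa_\beta=\mathrm{KL}(q'_\beta\|q_\beta)$. The total variation distance between $q'_\beta$ and $q_\beta$ is at most $\min(1,a_\beta)$. Hence
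$$\kappa_\beta\le\langle q'_\beta-q_\beta,\log q'_\beta-\log q_\beta\rangle\le\min(a_\beta,a_\beta^2).$$

For a finite subgraph $X$, let $\partial_X\alpha$ be the set of neighbors of $\alpha$ in $X$. Let $\kappa_\alpha^X$ be the KL divergence between the marginals of $q'_\alpha$ and $q_\alpha$ on $\partial_X\alpha$. Define
$$D(X)=\sum_{\beta\in X}\kappa_\beta+\sum_{\alpha\in X}\Big(\kappa^X_\alpha-\sum_{\beta\in\partial_X\alpha}\kappa_\beta\Big).$$

Let $X_0$ consist of the inner regions with $a_\beta>\xi$, their edges, and their outer neighbors. It contains at most $4b/\xi$ copies of each inner region of $B'$, so it is $K$-thin. By data processing,
$$D(q'\|q)\ge D(X_0)-\Delta\sum_{\beta\notin X_0}\xi a_\beta\ge D(X_0)-\sigma n'/4 .$$

Now peel $X_0$ to an $\ell$-core $X_*$. Deleting a vertex of degree at most one cannot increase $D(X)$. An outer vertex of this kind contributes zero, and an isolated inner vertex contributes $\kappa_\beta\ge0$. Deleting an inner leaf $\beta$ adjacent to $\alpha$ lowers $D(X)$ by $\kappa_\alpha^X-\kappa_\alpha^{X-\beta}\ge0$.

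Deleting the interior of a thread $\beta_0\alpha_1\cdots\alpha_\ell\beta_\ell$ lowers $D(X)$ by
$$d=\sum_{i=1}^\ell\kappa^X_{\alpha_i}-\sum_{i=0}^\ell\kappa_{\beta_i}.$$
We bound $d$ from below in two ways.

First, $\kappa^X_{\alpha_i}\ge\max(\kappa_{\beta_{i-1}},\kappa_{\beta_i})$. Matching each $\alpha_i$ with its neighbor farther from $\beta_j$ gives $d\ge-\kappa_{\beta_j}$ for every $j$. Hence
$$d\ge-\frac1{\ell-1}\sum_{i=1}^{\ell-1}\kappa_{\beta_i}.\tag{6}$$

Second, let $Q$ and $Q'$ be the Markov chains $x_0,\dots,x_\ell$ along the thread, with pair marginals taken from $q$ and $q'$. By the chain rule, $d=\mathrm{KL}(Q'\|Q)-\kappa_{\beta_0}-\kappa_{\beta_\ell}$. Restrict both chains to $(x_0,x_\ell)$. Since $\mathrm{KL}(Q'_{0\ell}\|q_{\beta_0}\otimes q_{\beta_\ell})\ge\kappa_{\beta_0}+\kappa_{\beta_\ell}$, we get
$$d\ge-\max_{x_0,x_\ell}\log\frac{Q(x_\ell\mid x_0)}{Q(x_\ell)} .$$
Because $0\le sf_\alpha\le J$, the $i$-th transition of $Q$ satisfies
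$$\mathrm e^{-J}\nu_i(x_i)\le Q(x_i\mid x_{i-1})\le\mathrm e^J\nu_i(x_i)$$
for some distribution $\nu_i$. Conditioning on $x_0$ therefore changes the law of $x_{\ell-1}$ by at most $(1-\mathrm e^{-J})^{\ell-1}$ in total variation. The last transition probability is at most $\mathrm e^{2J}Q(x_\ell)$. It follows that
$$d\ge-\mathrm e^{2J}(1-\mathrm e^{-J})^{\ell-1}.\tag{7}$$

Each vertex is deleted at most once, $\sum_\beta\kappa_\beta\le4bn'$, and at most $Kn'$ threads are deleted. So (4), (6) and (7) give $D(X_0)\ge D(X_*)-\sigma n'/2$. Finally, $X_*$ is a $K$-thin $\ell$-core and has at most $\xi n'$ vertices. Thus $D(X_*)\ge-4b\Delta\xi n'=-\sigma n'/4$. Adding the three losses proves the claim. □

## 4 Convergence Analysis

In this section Assumption 2.1 holds and the offsets are good. We identify BP on $\hat B$ with BP on $H$, whose additional messages are constant. Messages are indexed by the layer of the sending outer region. By (2), for any unary potentials, the BP map takes values in the box
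$$\mathcal U=\big\{u:\ 2\lambda_t\,\omega_{\alpha\beta}\preceq u_{\alpha\beta,t}\preceq(2\lambda_t+1-|\lambda_t|)\,\omega_{\alpha\beta}\big\}.$$
Let $u^\bot$ and $u^\top$ be its least and greatest elements. Both are nondecreasing in $t$, and their entries lie between $-2\omega_{\alpha\beta}$ and $2\omega_{\alpha\beta}$.

We also allow a perturbation of the unary potentials. Let $\rho=(\rho_\beta)_{\beta\in\mathcal I'}$ be a family of nondecreasing functions, used in every layer, and put $|\rho|=\sum_{\beta\in\mathcal I'}\|\rho_\beta\|$. By Proposition 2.2, the monotone limits
$$u^+=\lim_j T_{\theta+\rho}^ju^\top,\qquad u^-=\lim_jT^j_{\theta-\rho}u^\bot$$
exist and are fixed points. Let $q^\pm$ be their beliefs for the unary potentials $\theta\pm\rho$. Call $u$ *$\rho$-enclosed* if $u^-\preceq u\preceq u^+$. For $u\in\mathcal U$, induction on $j$ gives
$$u\preceq T_{\theta+\rho}u\ \Rightarrow\ u\preceq u^+,\qquad u\succeq T_{\theta-\rho}u\ \Rightarrow\ u\succeq u^- .\tag{8}$$

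Consider unary potentials between $\theta-\rho$ and $\theta+\rho$, possibly varying with the layer. By (8), all their fixed points are $\rho$-enclosed. Moreover, the beliefs of any $\rho$-enclosed messages, computed with such potentials, lie stochastically between $q^-$ and $q^+$. By (3), any two families $p,p'$ of inner beliefs in this range satisfy
$$\sum_{\beta\in\hat{\mathcal I}}W_\beta(p_\beta,p'_\beta)\le G(\rho):=\sum_{\beta\in\hat{\mathcal I}}\langle\omega_\beta,q^+_\beta-q^-_\beta\rangle .\tag{9}$$
Our aim is to show that $G(\rho)$ is small.

Put $\delta_{\alpha,t}=f_\alpha^{\lambda_{t+1}}-f_\alpha^{\lambda_t}$. For $-L\le t<L$ this equals $(2\omega_\alpha\pm f_\alpha)/L$, so
$$\omega_\alpha/L\preceq\delta_{\alpha,t}\preceq3\omega_\alpha/L .\tag{10}$$
For other $t$ it vanishes. Thus the potentials increase with $t$, and Proposition 2.2 shows that $T_{\theta\pm\rho}$ preserves monotonicity in $t$. In particular, $u^+$ and $u^-$ are nondecreasing in $t$.

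For unary potentials $\vartheta$ on $B'$, define
$$\Psi(\vartheta)=\sum_{\beta\in\mathcal I'}\log\frac{\sum_x\exp(\vartheta_\beta(x)+2\omega_\beta(x))}{\sum_x\exp(\vartheta_\beta(x)-2\omega_\beta(x))}.$$

**Proposition 4.1.** *Let $q$ be the beliefs of a fixed point of $T_\vartheta$ on $H$ that is nondecreasing in $t$. Then*
$$\sum_{\alpha,t}\langle\delta_{\alpha,t},q_{\alpha,t}\rangle-\sigma n'\ \le\ \Psi(\vartheta)\ \le\ \sum_{\alpha,t}\langle\delta_{\alpha,t},q_{\alpha,t+1}\rangle+\sigma n' .$$

*Proof.* Let $q'_{\gamma,t}=q_{\gamma,t+1}$. By shift invariance of $H$, this family is feasible, and it is stationary for the potentials $f_\alpha^{\lambda_{t+1}}$.

For $t\ge L+w$, the outer beliefs are products and $q_{\beta,t}\propto\exp(\vartheta_\beta+2\omega_\beta)$. For $t\le-L-w$, the same holds with $-2\omega_\beta$. So $q$ and $q'$ differ in finitely many regions. The functions $\log q_{\beta,t+1}-\log q_{\beta,t}$ are nondecreasing, and their sum over $t$ is $4\omega_\beta$ up to a constant. Their seminorms therefore sum to at most $4b$. Proposition 3.2 applies in both directions and gives
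$$D(q'\|q)\ge-\sigma n',\qquad D(q\|q')\ge-\sigma n' .$$

We now compute these two quantities. Let $E_t$ be the free energy of layer $t$:
$$E_t=\sum_{\beta\in\mathcal I'}\langle q_{\beta,t},\log q_{\beta,t}-\vartheta_\beta\rangle+\sum_{\alpha\in\mathcal O'}\big(I(q_{\alpha,t})-\langle f_\alpha^{\lambda_t},q_{\alpha,t}\rangle\big).$$
Here $I(\pi)$ is the KL divergence of $\pi$ from the product of its marginals. The description of the distant layers shows that $E_{+\infty}-E_{-\infty}=-\Psi(\vartheta)$. With the unshifted potentials, layer $t$ of $q'$ has free energy $E_{t+1}+\sum_\alpha\langle\delta_{\alpha,t},q_{\alpha,t+1}\rangle$. By (1) and telescoping,
$$D(q'\|q)=\sum_{\alpha,t}\langle\delta_{\alpha,t},q_{\alpha,t+1}\rangle-\Psi(\vartheta).$$
With the shifted potentials, layer $t$ of $q'$ has free energy $E_{t+1}$, and layer $t$ of $q$ has free energy $E_t-\sum_\alpha\langle\delta_{\alpha,t},q_{\alpha,t}\rangle$. Applying (1) at $q'$ gives
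$$D(q\|q')=\Psi(\vartheta)-\sum_{\alpha,t}\langle\delta_{\alpha,t},q_{\alpha,t}\rangle .$$
The two lower bounds on $D$ are now the claimed inequalities. □

The quantity $\Psi$ does not depend on the fixed point. This forces the greatest and least fixed points to be close.

**Proposition 4.2.** $G(\rho)\le L\,(3\sigma n'+2|\rho|)$.

*Proof.* The derivative of $\Psi(\theta+s\rho)$ in $s$ is a sum of differences of two expectations of $\rho_\beta$. Hence $\Psi(\theta+\rho)-\Psi(\theta-\rho)\le2|\rho|$. Apply the left inequality of Proposition 4.1 to $q^+$ and the right one to $q^-$:
$$\sum_{\alpha,t}\langle\delta_{\alpha,t},q^+_{\alpha,t}-q^-_{\alpha,t+1}\rangle\le2\sigma n'+2|\rho| .$$
The beliefs $q^-_{\alpha,t}$ increase stochastically with $t$. By (10) and telescoping,
$$\sum_{\alpha,t}\langle\delta_{\alpha,t},q^-_{\alpha,t+1}-q^-_{\alpha,t}\rangle\le\frac3L\sum_{\alpha,t}\langle\omega_\alpha,q^-_{\alpha,t+1}-q^-_{\alpha,t}\rangle\le\frac{3bn'}L .$$
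Add these inequalities. Since $q^+$ dominates $q^-$, the lower bound in (10) gives
$$\sum_{\alpha\in\mathcal O'}\sum_{t=-L}^{L-1}\langle\omega_\alpha,q^+_{\alpha,t}-q^-_{\alpha,t}\rangle\le L(2\sigma n'+2|\rho|)+3bn' .$$

Both the left side and $G(\rho)$ are sums of terms $\langle\omega_{\alpha\beta},q^+_\beta-q^-_\beta\rangle\le J$ over edges of $H$. The sum $G(\rho)$ has $w$ additional terms for each edge of $B'$, coming from the omitted outer regions. These contribute at most $wbn'$. The claim follows because $(w+3)b\le\sigma L$. □

Next we relate the coupled model to the original one.

**Proposition 4.3.** *Let $u$ be $\rho$-enclosed for some $\rho$ with $|\rho|\le\sigma n'$, and let $p$ be its inner beliefs in $\hat B$. Then $\overline\Phi(p)\le\min F+\varepsilon n$.*

*Proof.* We construct a near-minimizer $p^*$ of $\hat\Phi$ from minimizers on $B$, and then show that $p$ is close to it.

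Divide the layers $-L\le t<L$ into blocks $jwR\le t<(j+1)wR$, for $-R\le j<R$. Modify $\hat B$ in three steps.

1. Replace $\lambda_t$ by $j/R$ throughout block $j$. This changes $\hat\Phi$ by at most $6bLn'/R$ at every argument.
2. Reconnect the edges leaving each block by reducing layers modulo $wR$ within the block. At most $2Rwn'$ outer regions are affected, so $\hat\Phi$ changes by at most $8bRwn'=8bLn'/R$.
3. Remove the unary terms that came from omitted outer regions. This changes $\hat\Phi$ by at most $2bwn'\le2bLn'/R$.

The total change is at most $16bLn'/R\le\sigma Ln'/2$. In the modified model, the inner regions with $t\ge L$ are isolated, and block $j$ is a cover of $B$ with potentials $f^{j/R}$.

Let $p^j$ be optimal inner pseudo-marginals for $B$ with potentials $f^{j/R}$. Define $p^*$ by copying $p^j$ throughout block $j$ and optimizing the isolated regions. By Proposition 2.4, $p^*$ is optimal for the modified model. Therefore
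$$\hat\Phi(p^*)\le\min\hat\Phi+\sigma Ln' .\tag{11}$$

Put $\mu=\sqrt{\sigma/b}$. By (3), for each $\beta\in\hat{\mathcal I}$ we can choose $g_\beta$ with
$$-\mu\omega_\beta\preceq g_\beta\preceq\mu\omega_\beta,\qquad\langle g_\beta,p^*_\beta-p_\beta\rangle=\mu W_\beta(p^*_\beta,p_\beta).$$
Let $p^g$ minimize $\hat\Phi-\langle g,\cdot\rangle$. By its optimality and (11),
$$\langle g,p^*-p^g\rangle\le\hat\Phi(p^*)-\hat\Phi(p^g)\le\sigma Ln' .$$
By Proposition 2.3, $p^g$ comes from a BP fixed point for the unary potentials $\theta+g$. So both $p^g$ and $p$ lie between the extreme beliefs for the perturbation $\rho+\mu\omega$. By (9) and Proposition 4.2,
$$\langle g,p^g-p\rangle\le\mu\,G(\rho+\mu\omega)\le\mu Ln'(5\sigma+2\mu b).$$
Adding the last two bounds and dividing by $\mu$ gives
$$\sum_{\beta\in\hat{\mathcal I}}W_\beta(p^*_\beta,p_\beta)\le Ln'\Big(\frac\sigma\mu+5\sigma+2\mu b\Big)\le8\sqrt{\sigma b}\,Ln' .\tag{12}$$

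Now let $\tilde p$ be a central slice of $p$ in block $j$. Then $|j/R|\le\eta+1/R\le2\eta$. The potentials $f^{j/R}$ and $f$ differ pointwise by at most $6b\eta$, so
$$\Phi(p^j)\le\min F+12b\eta n=\min F+\varepsilon n/2 .$$
Since $u\in\mathcal U$, we have $-2\omega_\beta\preceq\log\tilde p_\beta-\theta_\beta\preceq2\omega_\beta$. By convexity of $\varphi_\beta$,
$$\varphi_\beta(\tilde p_\beta)-\varphi_\beta(p^j_\beta)\le\langle\log\tilde p_\beta-\theta_\beta,\tilde p_\beta-p^j_\beta\rangle\le2W_\beta(\tilde p_\beta,p^j_\beta).$$
Together with Proposition 2.3, this gives
$$\Phi(\tilde p)\le\Phi(p^j)+3\sum_{\beta\in\mathcal I}W_\beta(\tilde p_\beta,p^j_\beta).$$
There are at least $N\eta L$ central slices. Averaging over them and using (12), we obtain
$$\overline\Phi(p)\le\min F+\frac{\varepsilon n}2+\frac{24\sqrt{\sigma b}}{\eta}\,n\le\min F+\varepsilon n. \qquad\square$$

We can now prove the main result.

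**Theorem 4.4.** *Let $B$ have $n$ regions and degrees at most $\Delta$, and fix $J\ge1$ and $0<\varepsilon<1$. The coupled graph has at most $k$ copies of each region, where $k$ depends only on $\Delta,J,\varepsilon$ and satisfies (5). With probability at least $1-2^{-n}$ over the offsets, the following holds simultaneously for all finite ordered label sets, all unary potentials, and all potentials satisfying Assumption 2.1. Every stationary point $q$ of $\hat F$ satisfies:*

1. *$\sum_{\beta\in\hat{\mathcal I}}\mathrm{KL}(q'_\beta\|q_\beta)\le\varepsilon\hat n$ for every other stationary point $q'$.*
2. *$\hat F(q)\le\min\hat F+\varepsilon\hat n$.*
3. *$\overline\Phi(q)\le\min F+\varepsilon n$, where $F$ is the Bethe free energy of the original model.*

*Proof.* By Proposition 3.1, the offsets are good with the stated probability. The messages of every stationary point are $0$-enclosed by (8), so statement 3 follows from Proposition 4.3.

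The messages of $q$ and $q'$ lie in $\mathcal U$, so $-\omega_\beta\preceq\log q'_\beta-\log q_\beta\preceq\omega_\beta$. Therefore
$$\mathrm{KL}(q'_\beta\|q_\beta)\le\langle\log q'_\beta-\log q_\beta,\,q'_\beta-q_\beta\rangle\le W_\beta(q'_\beta,q_\beta).$$
By (9) and Proposition 4.2, the sum over $\hat{\mathcal I}$ is at most $3\sigma Ln'$. This proves statement 1.

Finally, take $q'$ to be a global minimizer of $\hat F$, which is stationary by Proposition 2.3. By (1),
$$\hat F(q)-\hat F(q')=-D(q'\|q)\le\Delta\sum_{\beta\in\hat{\mathcal I}}\mathrm{KL}(q'_\beta\|q_\beta)\le3\Delta\sigma Ln'\le\varepsilon\hat n. \qquad\square$$

**Corollary 4.5.** *Suppose that Assumption 2.1 holds and the offsets are good. For any initial point and condition sets allowed in Procedure 1, the reported slices $p^{(1)},p^{(2)},\dots$ satisfy*
$$\limsup_j\Phi(p^{(j)})\le\min F+\varepsilon n .$$

*Proof.* For positive potentials and condition sets with empty intersection, every cluster point of the convex relaxation method is stationary (Su 2010, Proposition 4.3). The feasible set is compact and $\overline\Phi$ is continuous. The claim follows from statement 3 of Theorem 4.4. □

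The same argument applies to any method whose cluster points are stationary.

## 5 Distributed Optimization

Partition the regions of $B$ among processors in any way, and let each processor hold all copies of its regions. Every edge of $\hat B$ lies over an edge of $B$, so coupling creates no new pairs of communicating processors.

The distributed method of (Su 2010) synchronizes the separators after each iteration. We show that BP on the coupled model needs no synchronization. We use the totally asynchronous model (Bertsekas & Tsitsiklis 1989): the initial messages are arbitrary, messages are recomputed in any order, and an update may read outdated values.

To measure progress, give each initial value *level* zero. A computed value has level one more than the least level among the values it reads, or infinite level if it reads none. Suppose that every message is updated infinitely often and that every outdated value eventually ceases to be read. Then the least current level tends to infinity. In synchronous BP, all levels are at least $j$ after $j$ rounds.

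**Theorem 5.1.** *Suppose that Assumption 2.1 holds and the offsets are good, and put $\tau=\lceil4Lb/\sigma\rceil+1$. In any asynchronous execution of BP on $\hat B$, the inner beliefs $p$ computed from messages of level at least $\tau$ satisfy*
$$\overline\Phi(p)\le\min F+\varepsilon n .$$
*The number $\tau$ depends only on $\Delta,J,\varepsilon$, and $\log\tau$ obeys the bound on $\log k$ in (5).*

*Proof.* Put $\overline u^{\,j}=T_\theta^ju^\top$ and $\underline u^j=T^j_\theta u^\bot$. The first sequence is nonincreasing and the second is nondecreasing. Every computed value satisfies the bounds that define $\mathcal U$. By induction and monotonicity, a value of level at least $j+1$ lies between the corresponding entries of $\underline u^j$ and $\overline u^{\,j}$.

Define the nondecreasing functions
$$s^j=(\overline u^{\,j}-\overline u^{\,j+1})+(\underline u^{j+1}-\underline u^j).$$
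There are at most $2L\Delta n'$ nonconstant messages. For each of them, additivity of the seminorm gives $\sum_j\|s^j_{\alpha\beta,t}\|\le2J$. Hence some $j\le\tau-2$ satisfies
$$\sum_{\alpha\beta,t}\|s^j_{\alpha\beta,t}\|\le\frac{4Lbn'}{\tau-1}\le\sigma n' .$$

For this $j$ and each $\beta\in\mathcal I'$, put $\rho_\beta=\sum_{\alpha\sim\beta}\sum_ts^j_{\alpha\beta,t}$. Then $|\rho|\le\sigma n'$. At every copy of $\beta$, adding $\rho_\beta$ compensates for the decrease of all incoming messages from $\overline u^{\,j}$ to $\overline u^{\,j+1}$. Therefore
$$\overline u^{\,j+1}=T_\theta\overline u^{\,j}\preceq T_{\theta+\rho}\overline u^{\,j+1}.$$
In the same way, $\underline u^{j+1}\succeq T_{\theta-\rho}\underline u^{j+1}$. By (8), we have $\overline u^{\,j+1}\preceq u^+$ and $\underline u^{j+1}\succeq u^-$.

Since $\tau\ge j+2$, messages of level at least $\tau$ lie between $\underline u^{j+1}$ and $\overline u^{\,j+1}$. They are thus $\rho$-enclosed, and Proposition 4.3 applies. □

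The perturbation $\rho$ appears only in the proof, and the processors run ordinary undamped BP. They can agree in advance on a uniformly random central slice and output it after $\tau$ rounds. Given good offsets, its expected excess free energy is at most $\varepsilon n$. For fixed $\Delta$, $J$ and $\varepsilon$, the total number of arithmetic operations, counting exponentials and logarithms, is linear in the size of the potential tables. Each output pseudo-marginal depends only on the potentials within a bounded distance in $B$.

## 6 Discussion

For attractive models with bounded degrees and interactions, a constant-factor enlargement makes stationarity a certificate of approximate global optimality. The proof uses attractiveness and topology for separate purposes. Attractiveness makes the extreme fixed points monotone across layers, so each region can change substantially only a few times. The topology of the coupled graph makes the set of these changes almost a forest. The topological property does not depend on the potentials, so one graph can be reused when they change, for example during parameter learning.

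The constants in (5) are very large, and we make no claim that these parameter values are practical. The error is measured per region. For fixed $\Delta$ and $J$, a constant absolute error requires $n^{O(\log n)}$ copies in our construction. For that task on binary pairwise models, the scheme of (Weller & Jebara 2014) is faster.

We do not know whether a number of copies polynomial in $1/\varepsilon$ suffices for all potentials at once, or whether good offsets can be constructed deterministically in polynomial time. Our proof also does not cover potentials with zeros, or Kikuchi region graphs with more than two levels.
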